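# Optimal Bias Reduction by Simulation: The Exact Cost in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Indirect inference, the simulated method of moments and the iterative bootstrap correct an initial estimator by simulating from the model. In fixed dimension, $H$ simulated samples suffice, at the price of a factor $1+1/H$ in variance. We determine what any such method can achieve when the dimension $p$ is proportional to the sample size $n$. The initial estimator is a possibly inconsistent vector of sample moments with an analytic binding function, and the data may be discrete. If $\kappa<1$ is the normalized limit of $p/n$, root-$n$ estimation of linear contrasts takes exactly $n^{h^*+o(1)}$ simulated samples in the minimax sense, where
$$h^*=\frac{\arctan\sqrt\kappa}{\pi/4-\arctan\sqrt\kappa}.$$
Below this budget we find the minimax rate. Above it, the least bias of a root-$n$ consistent estimator is $H^{-1/(2h^*)+o(1)}$, and an asymptotically normal estimator attains it. For general initial estimators, the factor $1+1/H$ can be kept, with bias below any prescribed power of $n$, when $p\le n^{1-\varepsilon}$. No method can keep it when $p\gg n/\log^2n$.

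## 1. Introduction

Many models are easier to simulate than to fit. One then computes a convenient statistic $\tilde\theta$ and looks for the parameter value whose simulated samples reproduce it. This principle underlies the simulated method of moments (McFadden, 1989; Pakes and Pollard, 1989), indirect inference (Gouriéroux et al., 1993) and the iterative bootstrap (Kuk, 1995). It needs no formula for the binding function $\pi(\theta)=\mathbb E_\theta\tilde\theta$, and in fixed dimension it needs few simulations.

Guerrier et al. (2020) asked whether this principle can reduce bias optimally, including in high dimension, with discrete data and from an inconsistent start. Their Theorem 1 asserts that the iterative bootstrap is exactly unbiased for all $H\ge1$ and all large $n$. That assertion is false. For $\mathcal N(0,\theta)$ data and $\tilde\theta$ the mean square, the estimator is $nH\tilde\theta/\chi^2_{nH}$, with an independent denominator. Its bias is $2\theta_0/(nH-2)$, and restriction to a compact interval changes this by an exponentially small amount. The underlying question therefore remains: how much bias can be removed with a given amount of simulation?

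We answer this question, and first explain the answer informally. With unlimited simulation, indirect inference returns $\pi^{-1}(\tilde\theta)$. Suppose that $\pi^{-1}$ is analytic in a ball of radius one about $\mu=\pi(\theta_0)$, and that $\|\tilde\theta-\mu\|^2\approx\kappa$. Curvature then leaves a bias of order $\kappa\asymp p/n$, which exceeds the standard error once $p\gg\sqrt n$.

A subsample of size $m$ moves the squared distance to $u=\kappa n/m$. The mean of the subsample estimator behaves like an analytic function of $u$ on the unit disc, equal to $\theta_0$ at $u=0$. With $N=nH$ simulated observations, it can be evaluated on $[\kappa,1)$ with Monte Carlo error $N^{-1/2}$. Extrapolation to the origin turns this error into $N^{-\gamma(\kappa)/2}$, which is below $n^{-1/2}$ when $H>n^{h^*(\kappa)}$. Here
$$\gamma(\kappa)=1-\frac4\pi\arctan\sqrt\kappa,\qquad h^*(\kappa)=\frac{1-\gamma(\kappa)}{\gamma(\kappa)}.\tag{1}$$
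Conversely, no method can run the simulator closer to the truth than the data allow, so this extrapolation cannot be avoided. Two things are needed to attain (1). The extrapolation weights grow as a power of $n$, yet they must not amplify the noise of the observed sample. Also, $\pi^{-1}$ must be evaluated almost without bias from noisy values of $\pi$, without estimating its $p\times p$ Jacobian.

The closest work on simulation-based estimators is Zhang et al. (2022). With $\pi$ known exactly and an inconsistent initial estimator, they obtain asymptotic normality when $p^4/n\to0$. For a *known* smooth functional, dimensions $p\le n^{1-\varepsilon}$ are reached by Koltchinskii (2022), Koltchinskii and Li (2023) and Zhou et al. (2021). Chang and Kuchibhotla (2026) reach $p=o(n/\log^2n)$ for analytic functionals, under weaker moment conditions than ours. Proportional dimension has been treated for particular models, such as logistic regression with Gaussian covariates (Sur and Candès, 2019). None of these works gives a lower bound on the number of simulations. Gerber and Polyanskiy (2022) give such bounds for nonparametric testing.

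Several of our ingredients have earlier sources. Extrapolation in the noise level goes back to Schucany et al. (1971) and Cook and Stefanski (1994), and Koltchinskii (2025) uses it in high dimension. Our $U$-statistic expansion has the form found in Zhou et al. (2021). Inserting independent copies into Taylor terms follows Koltchinskii and Li (2023). The number $\gamma$ is the harmonic measure in the Beurling–Nevanlinna theorem (Ahlfors, 1973). Demanet and Townsend (2019) study stable extrapolation by least squares, and Polyanskiy et al. (2017) obtain minimax exponents from the three-lines theorem.

Section 2 gives the framework, the assumptions and the estimator. Section 3 states the results, and Section 4 applies them to binary responses. The appendices contain the proofs.

## 2. Mathematical Setup

Let $W_1,\dots,W_n$ be independent with law $F_{\theta_0}$, where $\theta_0\in\Theta\subset\mathbb R^p$. A *simulator* is a measurable map $\mathsf S$ such that $\mathsf S(\theta,\omega)$ has law $F_\theta$ when $\omega$ is a random seed. A *call* specifies $\theta\in\Theta$ and one of a sequence of independent seeds, and returns $\mathsf S(\theta,\omega)$. Seeds may be reused, so common random numbers are allowed, but they cannot be inspected.

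A *procedure with budget $H$* sees the data, makes at most $N=nH$ calls, and returns $\hat\theta\in\mathbb R^p$. It may randomize and choose its calls adaptively. All calls count, over all iterations. Beyond its calls, it knows only $\Theta$, the initial estimator and the constants below.

Until Assumption D, the initial estimator is the mean of $X_i=g(W_i)\in\mathbb R^p$, for a given measurable $g$. This covers auxiliary scores evaluated at a fixed point. Write
$$\pi(\theta)=\mathbb E_\theta X,\qquad \Sigma(\theta)=\operatorname{Cov}_\theta X,\qquad \mu=\pi(\theta_0).$$
Unmarked norms are Euclidean or operator norms, and $s$ denotes a real unit vector. Fix $\sigma>0$ and $L\ge\max(2,\sigma)$.

**Assumption A.** *The set $\Theta$ is compact and convex, with diameter at most $n$. For $\theta,\theta'\in\Theta$,*
$$\langle\pi(\theta)-\pi(\theta'),\theta-\theta'\rangle\ge L^{-1}\|\theta-\theta'\|^2,\qquad\|\pi(\theta)-\pi(\theta')\|\le L\|\theta-\theta'\|.$$

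This makes a damped iterative bootstrap converge. It does not require the initial estimator to be consistent. Any larger power of $n$ would serve as the bound on the diameter.

**Assumption B.** *There is a holomorphic map $\psi:\{z\in\mathbb C^p:\|z-\mu\|<1\}\to\mathbb C^p$ with $\|\psi-\theta_0\|\le L$, such that $\psi(z)\in\Theta$ and $\pi(\psi(z))=z$ for real $z$.*

The unit radius is a normalization, obtained by rescaling $g$. Only the mean of $X$ has to be smooth. The simulator and the statistic may both be discontinuous.

**Assumption C.** *Under each $F_\theta$, $\|s^T\{X-\pi(\theta)\}\|_{L^q}\le Lq$ for all $s$ and $q\ge1$. Moreover, $\operatorname{tr}\Sigma(\theta_0)\le\sigma^2p$.*

No independence between coordinates is required. The number
$$\kappa_n=\sigma^2p/n$$
bounds the mean squared distance from the initial estimator to $\mu$, in units of the radius of analyticity. Let $\mathcal M_n$ be the class of all $(\Theta,\mathsf S,g,\theta_0)$ satisfying Assumptions A–C. For a procedure, put
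$$\mathrm{Risk}_n=\sup_{\mathcal M_n}\sup_s\|s^T(\hat\theta-\theta_0)\|_{L^2},\qquad \mathrm{Bias}_n=\sup_{\mathcal M_n}\|\mathbb E\hat\theta-\theta_0\|.$$

The last assumption is used only in Theorem 2.

**Assumption D.** *Let $\ell=\lfloor n/\log^3n\rfloor$, and let $\tilde\theta_\ell\in\mathbb R^p$ be any statistic of $\ell$ observations. Redefine $\pi(\theta)=\mathbb E_\theta\tilde\theta_\ell$ and $\Sigma(\theta)=\ell\operatorname{Cov}_\theta\tilde\theta_\ell$. Assumptions A and B hold for this $\pi$, and for all $\theta$, $s$ and $q$,*
$$\|s^T\{\tilde\theta_\ell-\pi(\theta)\}\|_{L^q}\le C_q\ell^{-1/2},\qquad \|\Sigma(\theta)-\Sigma(\theta_0)\|\le L\|\theta-\theta_0\|.$$

Here the initial estimator need not be an average, or consistent, or asymptotically normal.

We now define our estimator. It uses a randomized map $V(x)$, constructed in Lemma 3, that approximates $\psi(x)$. This map runs the iterative bootstrap with target $x$ and then removes the bias caused by simulation noise.

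Put $K=\lceil\log^2n\rceil$ and choose $k,\nu\in(0,1)$. Take $O(K^2)$ integers $m_j\in[kn,n]$ such that every point of $[k,1]$ is within $(1-k)/(4K^2)$ of some $u_j=kn/m_j$. Let the weights $a_j$ minimize
$$\sum_{l=0}^K\Big(\mathbf 1_{\{l=0\}}-\sum_ja_ju_j^l\Big)^2+\nu^2\sum_ja_j^2.\tag{2}$$
For each $j$, draw $B$ independent uniform subsets of the data of size $m_j$, with means $\bar X_{j1},\dots,\bar X_{jB}$. Using independent runs of $V$, set
$$\hat\theta=\Big(\sum_ja_j\Big)^{-1}\sum_j\frac{a_j}B\sum_{b=1}^BV(\bar X_{jb}).\tag{3}$$
Appendix A specifies $k$, $\nu$ and $B$.

## 3. Main Results

**Theorem 1.** *Suppose that $\kappa_n\to\kappa\in(0,\infty)$ and $H=\lfloor n^h\rfloor$ with $h>0$. If $\kappa<1$, write $h^*=h^*(\kappa)$.*

*(i) If $\kappa<1$, the infimum over all procedures with budget $H$ satisfies*
$$\inf\mathrm{Risk}_n=n^{-\frac12\min\left\{1,\ \frac{1+h}{1+h^*}\right\}+o(1)}.$$

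*(ii) If $\kappa<1$ and $h>h^*$, procedures with*
$$\mathrm{Risk}_n=O(n^{-1/2})\quad\text{and}\quad\mathrm{Bias}_n=O(n^{-\beta})$$
*exist for every $\beta<h/(2h^*)$, and for no $\beta>h/(2h^*)$.*

*(iii) If $\kappa\ge1$, then $\inf\mathrm{Risk}_n\ge n^{-o(1)}$.*

*The upper bounds are attained by estimators of the form (3).*

The proof is in Appendix A. Part (ii) gives the optimal bias reduction that simulation can deliver while retaining the root-$n$ rate. Some values of the critical exponent follow.

| $\kappa$ | $0.001$ | $0.01$ | $0.1$ | $3-2\sqrt2$ | $1/3$ |
|---|---|---|---|---|---|
| $h^*(\kappa)$ | $0.042$ | $0.145$ | $0.639$ | $1$ | $2$ |

For small $\kappa$, far fewer simulated samples than parameters are needed, but no power of $\log n$ is enough. The lower bounds hold already for Gaussian models with known covariance. They are worst-case bounds for methods that treat the model as a black box, and do not exclude cheaper corrections that use the formula of a particular model.

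Next we give the limiting distribution. Write $Y_n\simeq\mathcal N(0,v_n)$ when the Lévy distance between the two laws tends to zero. Let $J_0$ be the Jacobian of $\pi$ at $\theta_0$, and let
$$\Omega=J_0^{-1}\Sigma(\theta_0)J_0^{-T}.$$
This is the classical asymptotic covariance with unlimited simulation.

**Proposition 1.** *Suppose that $\kappa_n\to\kappa\in[0,1)$ and $h>h^*(\kappa)$. The estimator (3), tuned as for Theorem 1(ii), satisfies*
$$\sqrt n\,s^T(\hat\theta-\theta_0)\simeq\mathcal N(0,v_n)$$
*along every sequence of models in $\mathcal M_n$ and of vectors $s$. The variances, given in (13), are bounded and satisfy $v_n\ge s^T\Omega s$. If $\kappa=0$, then $v_n=s^T\Omega s+o(1)$.*

The proof is in Appendix B. Thus the classical limit is recovered throughout $p=o(n)$, with an arbitrarily small power of $n$ as budget. For a confidence interval, split the sample into $M\ge2$ equal parts, with $M\kappa<1$ and $h>h^*(M\kappa)$. The Student interval from the $M$ estimates is asymptotically exact if $s^T\Omega s$ is bounded away from zero.

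The last result concerns small budgets.

**Theorem 2.** *(i) Suppose that Assumption D holds and $p\le n^{1-\varepsilon}$ for some $\varepsilon>0$. For all fixed $H\ge1$ and $A>0$, there is a procedure with budget $H$ such that*
$$\|\mathbb E\hat\theta-\theta_0\|=O(n^{-A}),\qquad\sqrt n\,s^T(\hat\theta-\theta_0)\simeq\mathcal N\big(0,(1+1/H)\,s^T\Omega s\big).$$

*(ii) Suppose that $p\ge\sqrt n$, $\kappa_n\le1$ and $1\le H\le n^{O(1)}$. For large $n$, every procedure with budget $H$ has*
$$\sqrt n\,\mathrm{Risk}_n\ge cH^{-1/2}\exp\big(\tfrac14\sqrt{\kappa_n}\log n\big),$$
*even over the models that also satisfy Assumption D. In particular, no bounded budget gives the root-$n$ rate when $p\log^2n/n\to\infty$.*

The proof is in Appendix C. For bounded $H$, we do not settle the range between $n^{1-\varepsilon}$ and $n/\log^2n$.

## 4. Application to Binary Response Models

Let $W=(x,Y)$ with $Y\in\{0,1\}$ and
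$$\Pr(Y=1\mid x,U)=G(x^T\theta+U),\qquad U\sim\mathcal N(0,\tau^2)\text{ independent of }x.$$
Here $\tau>0$ is fixed, and $G:\mathbb R\to[0,1]$ is fixed, nondecreasing and nonconstant. A step function gives the probit model, and the logistic function gives logistic regression with a random intercept. Affine transforms of these allow misclassified responses. The link, the value of $\tau$ and the law of $x$ are part of the simulator.

**Proposition 2.** *Suppose that $\mathbb E xx^T\succeq c_0\,\mathrm{Id}$ and $\mathbb E\exp\{c_0(s^Tx)^2\}\le2$ for all $s$, with $c_0>0$. Let $\|\theta_0\|\le R$ and $\Theta=\{\|\theta\|\le R+1\}$. There are $r,\sigma,L$, depending only on $(c_0,R,\tau,G)$, such that $g(W)=xY/r$ satisfies Assumptions A–C.*

The proof is in Appendix D. It applies equally to independent clusters of fixed size that share an intercept, with $g$ summed over the cluster, because $\pi$ depends only on marginal laws.

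When $p/n$ tends to a small enough constant, (3) therefore gives root-$n$ inference on any contrast in these models. It requires neither sparsity, nor Gaussian covariates, nor smoothing of the binary simulator. These guarantees are asymptotic. We have not optimized the constants and report no numerical study.

## Appendix A. Proof of Theorem 1

Constants are uniform over the models considered, and $n$ is large. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. The $L^q$ norm of a random vector or operator is that of its norm. We first prove four lemmas.

### A.1. Extrapolation

**Lemma 1.** *Let $k,\nu\in(0,1)$ and $\gamma=\gamma(k)$.*

*(a) There is a holomorphic $\chi$ on the unit disc, real on $(-1,1)$, with $|\chi|\le1$, with $|\chi|\le\nu$ on $[k,1)$, and with $\chi(0)\ge\nu^\gamma/2$.*

*(b) The minimum $\Phi$ of (2) satisfies $\Phi\le4(K+1)\nu^{2\gamma}$, and $\sum_ja_j=1-\Phi$.*

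*Proof.* The map
$$u(w)=\frac{k+\tanh^2(\pi w/4)}{1+k\tanh^2(\pi w/4)}$$
sends the strip $|\operatorname{Im}w|<1$ onto the unit disc, the real line onto $[k,1)$, and $i(1-\gamma)$ to $0$. It identifies only $w$ with $-w$, so even holomorphic functions of $w$ are holomorphic functions of $u$. For (a), take $\chi(u(w))=\nu\cos\{w\log(1/\nu)\}$.

For (b), put $r_l=\mathbf 1_{\{l=0\}}-\sum_ja_ju_j^l$ and $q(u)=\sum_{l\le K}r_lu^l$. The normal equations read $q(u_j)=\nu^2a_j$. They imply
$$1-\sum_ja_j=q(0)=\sum_lr_l^2+\sum_ja_jq(u_j)=\Phi.$$
On the disc, $|q|\le\sqrt{(K+1)\Phi}$. At the nodes, $|q(u_j)|\le\nu\sqrt\Phi$. Markov's polynomial inequality gives $\sup|q'|\le2K^2(1-k)^{-1}\sup|q|$ on $[k,1]$, so $|q|\le2\nu\sqrt\Phi$ on that interval. The three-lines theorem, applied to $q(u(w))$, yields
$$\Phi\le(2\nu\sqrt\Phi)^\gamma\{(K+1)\Phi\}^{(1-\gamma)/2}.$$
This proves (b). ∎

### A.2. A bound for every procedure

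**Lemma 2.** *Fix $\eta\in(0,1/2]$ and $C>0$. Suppose that $\sqrt n\le p\le Cn$ and $n\le N\le n^C$. Put $k=(1-\eta)^2\min(\kappa_n,1)$. There is $c>0$ such that every procedure satisfies*
$$c\,\nu^{\gamma(k)}\le\mathrm{Bias}_n+\nu\sqrt N\,\mathrm{Risk}_n\qquad\text{for } n^{-C}\le\nu\le\frac{\sigma}{2\sqrt N}.\tag{4}$$

*Proof. Two models.* Define $\phi(u)=(\eta/4)\chi((1-\eta)u)$ for $|u|\le1$, and $\phi(u)=\phi(1)$ for real $u>1$. Cauchy's estimate gives $|\phi'|\le1/4$ on the disc. Write $\theta=(\theta_1,\theta')$. For $y\in\mathbb R^{p-1}$, put
$$b(\theta)=\phi(\|\theta'-y\|^2).$$
This function is $1/2$-Lipschitz. Call $\theta$ *close* if $\|\theta'-y\|^2<k/(1-\eta)$. At all other points, $|b|\le\nu/8$.

Let $\Theta$ be the centred ball of radius $n/2$, and let $g$ be the identity. For $\iota\in\{0,1\}$, model $\iota$ is
$$F_\theta=\mathcal N\big(\theta+\iota b(\theta)e_1,\ \sigma^2\mathrm{Id}\big),\qquad\theta_0=(-\iota\phi(0),\,y).$$
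In both models $\mu=(0,y)$, so the observed data have the same law. If $\|y\|\le n/4$, both satisfy Assumptions A–C, with
$$\psi(z)=z-\iota\,\phi\big((z'-y)^T(z'-y)\big)e_1.$$
They also satisfy Assumption D for the sample mean.

*The simulators.* Let $[\theta]_j$ be $\theta$ rounded down to the lattice $2^{-j}\nu p^{-1/2}\mathbb Z^p$. Put $b_0(\theta)=b([\theta]_0)$ and $b_j(\theta)=b([\theta]_j)-b([\theta]_{j-1})$ for $j\ge1$. Then $b=\sum_jb_j$, and $b_j$ depends only on $[\theta]_j$. If $\theta$ is not close, $|b_j(\theta)|\le2^{-j}\nu$ for all $j\ge0$.

A seed consists of independent standard Gaussians: a vector $Z'\in\mathbb R^{p-1}$, and a scalar $Z_{j,v}$ for each level $j$ and lattice point $v$. The simulator returns
$$\Big(\theta_1+\sum_{j\ge0}\big\{\iota b_j(\theta)+\sigma2^{-(j+1)/2}Z_{j,[\theta]_j}\big\},\ \ \theta'+\sigma Z'\Big),$$
which has law $F_\theta$. We may assume that each call also reveals every term in braces.

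*Choice of $y$.* Let $E$ be the event that no call is made at a close point. The simulator of model $0$ does not depend on $y$. Temporarily give $y$ the prior $\mathcal N(0,\mathrm{Id})$. Given everything that the procedure sees in model $0$, the vector $y$ is Gaussian with covariance $\sigma^2(n+\sigma^2)^{-1}\mathrm{Id}$. By Anderson's inequality, each call is close with probability at most
$$\Pr\Big\{\frac{\sigma^2\chi^2_{p-1}}{n+\sigma^2}<(1-\eta)\kappa_n\Big\}\le e^{-c'p}.$$
We can therefore fix $y$ with $\|y\|\le n/4$ and $P_0(E^c)\le2Ne^{-c'p}$.

*Comparison.* Stop the procedure just before its first close call. Let $\Lambda$ be the likelihood ratio of model $1$ to model $0$ for the stopped record. Each call reveals at most one new Gaussian per level. The squared standardized shifts of these variables sum to at most
$$\sum_{j\ge0}\frac{4^{-j}\nu^2}{\sigma^22^{-j-1}}=\frac{4\nu^2}{\sigma^2}.$$
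Successive conditioning gives $\mathbb E_0\Lambda^2\le\exp(4N\nu^2/\sigma^2)\le e$. Hence $\operatorname{Var}_0\Lambda\le8N\nu^2/\sigma^2$, and $P_1(E^c)\le\{eP_0(E^c)\}^{1/2}$ is negligible.

The variable $\hat\theta_1\mathbf 1_E$ is determined by the stopped record. Its $L^2(P_0)$ norm is at most $\mathrm{Risk}_n$, because the first coordinate of $\theta_0$ is zero in model $0$. Therefore
$$|\mathbb E_1\hat\theta_1\mathbf 1_E-\mathbb E_0\hat\theta_1\mathbf 1_E|=|\mathbb E_0\hat\theta_1\mathbf 1_E(\Lambda-1)|\le3\sigma^{-1}\nu\sqrt N\,\mathrm{Risk}_n.$$
By Cauchy–Schwarz, $|\mathbb E_\iota\hat\theta_1\mathbf 1_{E^c}|$ is at most a negligible multiple of $\mathrm{Risk}_n+\phi(0)$. Finally,
$$\eta\nu^{\gamma(k)}/8\le\phi(0)\le2\,\mathrm{Bias}_n+|\mathbb E_1\hat\theta_1-\mathbb E_0\hat\theta_1|.$$
Together these bounds give (4). ∎

### A.3. Inverting the binding function

A *batch* consists of $\ell$ calls with fresh seeds at one value $\theta$. Let $\pi^*(\theta)$ be the initial estimator computed on a batch. We shall need
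$$\mathbb E\pi^*(\theta)=\pi(\theta),\qquad\|s^T\{\pi^*(\theta)-\pi(\theta)\}\|_{L^q}\le C_q\ell^{-1/2}.\tag{5}$$
Under Assumption C, this follows from Rosenthal's inequality. Let $x^*$ be a random vector with mean $x$ that obeys the same moment bound. The constant $x^*=x$ is allowed, and this case defines $V(x)$. Every occurrence of $\pi^*$ or $x^*$ below uses a fresh copy.

**Lemma 3.** *Suppose that Assumptions A and B and (5) hold. Fix $\rho_1<1$ and $a,A>0$, and put $\delta=n^{-a}$. Suppose that $p/\ell\le\delta^4$ and $\ell\le n^2$. Using $O(K)$ batches and copies of $x^*$, one can compute $V\in\Theta$ such that, uniformly over $\|x-\mu\|\le\rho_1$,*
$$\|\mathbb EV-\psi(x)\|=O(n^{-A}),\qquad\|\operatorname{Cov}V\|=O(1/\ell).$$

*Proof.* Put $\theta_x=\psi(x)$. At real points, Assumption A gives $\|\psi(z)-\psi(z')\|\ge\|z-z'\|/L$. Thus $\psi$ is an injective local diffeomorphism. The image of the real ball of radius $(1-\rho_1)/2$ about $x$ contains the ball of radius $r_0=(1-\rho_1)/(2L)$ about $\theta_x$, which therefore lies in $\Theta$. On that ball, each derivative of $\pi$ is bounded independently of $n$. This follows from Cauchy's estimates for $\psi$ by differentiating $D\pi=(D\psi\circ\pi)^{-1}$.

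*Step 1: the iterative bootstrap.* Let $\Pi$ be the projection onto $\Theta$, and put $\alpha=L^{-3}$ and $\varrho=(1-L^{-4})^{1/2}$. Starting anywhere in $\Theta$, repeat $K$ times
$$\vartheta\leftarrow\Pi[\vartheta+\alpha\{x^*-\pi^*(\vartheta)\}].$$
Without noise, this map is a $\varrho$-contraction with fixed point $\theta_x$. The noise has $L^q$ norm at most $C_q\sqrt{p/\ell}$. Hence $d=\theta_x-\vartheta$ satisfies $\|d\|_{L^q}\le n\varrho^K+C_q\delta^2$, and the event $\|d\|>\delta$ has negligible probability.

The output will lie in $\Theta$, so we may ignore that event. We condition on $\vartheta$ with $\|d\|\le\delta$. All later calls then lie in the ball above. To define the procedure in all other cases, project every call onto $\Theta$.

*Step 2: directional derivatives.* Put $P_j=D^j\pi(\vartheta)/j!$ and $J=P_1$. Assumption A gives $\|\mathrm{Id}-\alpha J\|\le\varrho$ and $\|J^{-1}\|\le L$. Fix an integer $r\ge2$ with $\delta^r\le n^{-A-1}$. Choose $c_0,\dots,c_{3r+1}$ such that $\sum_lc_lq(l)=q'(0)$ for all polynomials $q$ of degree at most $3r+1$. For $j\le r$, define
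$$\hat P_j(v_1,\dots,v_j)=\frac{\prod_i\|v_i\|}{j!\,\delta^{j/2}}\sum_{l_1,\dots,l_j}c_{l_1}\cdots c_{l_j}\,\pi^*\Big(\vartheta+\sqrt\delta\sum_il_i\frac{v_i}{\|v_i\|}\Big),$$
with value zero if some $v_i=0$. Taylor's theorem and (5) give, conditionally on the $v_i$,
$$\hat P_j(v_1,\dots,v_j)=P_j(v_1,\dots,v_j)+(e'+e)\prod_i\|v_i\|.\tag{6}$$
Here $\|e'\|\le C\delta^{r+1}$, and $e$ is centred, with $\|s^Te\|_{L^q}\le C_q(\ell\delta^j)^{-1/2}$ and $\|e\|_{L^q}\le C_q\delta^{2-j/2}$.

*Step 3: linear systems.* Let $Y$ be a random vector with $\|Y\|_{L^q}\le C_q\delta$ for each $q$. Set
$$w_0=0,\qquad w_{i+1}=w_i+\alpha\{Y-\hat P_1(w_i)\},\qquad\mathcal S(Y)=w_K.$$
By (6), $\|w_{i+1}\|_{L^q}\le(\varrho+o(1))\|w_i\|_{L^q}+C_q\delta$. Hence $\|w_i\|_{L^q}\le C_q\delta$ uniformly in $i$. Unrolling the recursion gives
$$\mathcal S(Y)-J^{-1}Y=-(\mathrm{Id}-\alpha J)^KJ^{-1}Y-\alpha\sum_{i<K}(\mathrm{Id}-\alpha J)^{K-1-i}\|w_i\|(e_i'+e_i).$$
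This difference has mean of norm $O(\delta^{r+1})$ and covariance of norm $O(\delta/\ell)$.

*Step 4: removing the bias.* Put $\Delta^{(0)}=0$. Given independent copies $\Delta_1,\dots,\Delta_r$ of $\Delta^{(i)}$, set
$$Y=x^*-\pi^*(\vartheta)-\sum_{j=2}^r\hat P_j(\Delta_1,\dots,\Delta_j),\qquad\Delta^{(i+1)}=\mathcal S(Y).\tag{7}$$
We claim that, for $i\le r$,
$$\|\Delta^{(i)}\|_{L^q}\le C_q\delta,\qquad\|\mathbb E\Delta^{(i)}-d\|\le C\delta^{i+1},\qquad\|\operatorname{Cov}\Delta^{(i)}\|\le C/\ell.$$
This holds for $i=0$. Suppose it holds for some $i<r$. By (6), $\|Y\|_{L^q}\le C_q\delta$, and Step 3 gives the first bound for $i+1$.

For the second bound, note that
$$x-\pi(\vartheta)=Jd+\sum_{j=2}^rP_j(d,\dots,d)+O(\delta^{r+1}).$$
By independence, $\mathbb EP_j(\Delta_1,\dots,\Delta_j)=P_j(\mathbb E\Delta^{(i)},\dots,\mathbb E\Delta^{(i)})$. Thus $\mathbb EY=Jd+O(\delta^{i+2})$, and Step 3 gives the second bound.

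For the third, the Efron–Stein inequality gives $\operatorname{Var}\{s^TP_j(\Delta_1,\dots,\Delta_j)\}\le C\delta^{2j-2}/\ell$. By (6), the sum in (7) therefore has covariance of norm $O(\delta/\ell)$. With the copies of $x^*$ and $\pi^*(\vartheta)$ used in (7), we obtain
$$\Delta^{(i+1)}-\mathbb E\Delta^{(i+1)}=J^{-1}\big[(x^*-x)-\{\pi^*(\vartheta)-\pi(\vartheta)\}\big]+\mathcal E,\tag{8}$$
where $\mathcal E$ is centred and $\|\operatorname{Cov}\mathcal E\|\le C\delta/\ell$. This completes the induction.

Return $V=\Pi(\vartheta+\Delta^{(r)})$. By the $L^q$ bounds, the projection makes a negligible change in $L^2$. The conditional mean of $V$ is within $O(\delta^{r+1})$ of $\theta_x$, so both conclusions hold unconditionally. The recursion has fixed depth and branching, and so uses $O(K)$ batches. ∎

### A.4. Dependence on the subsample size

Suppose now that $\kappa_n\to\kappa\in[0,1)$. Fix $k\in(\kappa,1)$ and $\sqrt{\kappa/k}<\rho<\rho_1<1$. Write $\Sigma=\Sigma(\theta_0)$ and $\xi_i=X_i-\mu$, and let $\bar\xi_m$ be the mean of $\xi_1,\dots,\xi_m$. Define
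$$U_mf=\binom nm^{-1}\sum_{|S|=m}f\Big(\frac1m\sum_{i\in S}\xi_i\Big),\qquad\|f\|_\rho=\sup_{z\in\mathbb C^p,\ \|z\|\le\rho}|f(z)|.$$
For $Z\sim\mathcal N(0,\Sigma)$, Gaussian concentration gives
$$\|Z\|_{L^q}\le\sqrt{n\kappa_n}+C\sqrt q.\tag{9}$$
The next lemma is the reason that large weights do not amplify the noise in the data.

**Lemma 4.** *Let $f(z)=\sum_{j=1}^dT_j(z,\dots,z)$, where $d\le4K$ and the $T_j$ are real symmetric multilinear forms. There is a polynomial $Q(u)$ of degree at most $d$, with random coefficients, such that $Q(kn/m)=U_mf$ for integers $m\in[kn,n]$, and*
$$Q(0)=\sum_{j=1}^d\binom nj^{-1}\sum_{i_1<\dots<i_j}T_j(\xi_{i_1},\dots,\xi_{i_j}),\qquad\sup_{|u|\le1}\|Q(u)\|_{L^2}\le C\|f\|_\rho.$$

*Proof.* Let $\partial_x$ denote differentiation along $x$, acting on polynomials of degree at most $d$. These operators commute and are nilpotent, so all series below are finite. For $t=u/(kn)$, put
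$$M=\mathbb Ee^{t\partial_\xi},\qquad \Psi=t^{-1}\log M,\qquad D_i=t^{-1}(M^{-1}e^{t\partial_{\xi_i}}-\mathrm{Id}).$$
The $D_i$ are independent and centred. With $(n)_j=n!/(n-j)!$, define
$$Q(u)=\sum_{j=0}^d\frac{\prod_{l<j}(1-lt)}{(n)_j}\sum_{i_1<\dots<i_j}\big[e^\Psi D_{i_1}\cdots D_{i_j}f\big](0).\tag{10}$$
In $\Psi$ and $D_i$, derivatives of order $q$ carry the factor $t^{q-1}$. Hence $Q$ is a polynomial of degree at most $d$. At $t=0$ we have $\Psi=0$ and $D_i=\partial_{\xi_i}$, which gives the formula for $Q(0)$.

For $t=1/m$ and $|S|=m$,
$$f\Big(t\sum_{i\in S}\xi_i\Big)=\Big[e^\Psi\prod_{i\in S}(\mathrm{Id}+tD_i)f\Big](0).$$
A uniform $S$ contains $j$ given indices with probability $(m)_j/(n)_j$. Expanding the product and averaging gives $U_mf=Q(kn/m)$.

By the maximum principle, it suffices to prove the norm bound for $|u|=1$, that is, $|t|=1/(kn)$. The terms of (10) are orthogonal. Also $n^j\prod_{l<j}|1-lt|^2\le2(n)_j$ for $j\le d$. With $F(z,w)=f(z)f(w)$, it follows that
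$$\mathbb E|Q(u)|^2\le2\sum_j\frac{\mathbb E|[e^\Psi D_1\cdots D_jf](0)|^2}{j!\,n^j}=2\Big[\exp\Big\{\Psi^z+\bar\Psi^w+\frac1n\mathbb ED_1^z\bar D_1^w\Big\}F\Big](0,0).\tag{11}$$
Superscripts indicate the variable acted on, and a bar replaces $t$ by $\bar t$.

Consider polynomials of degree at most $d$ in each of $z$ and $w$, with the supremum norm over $\|z\|,\|w\|\le\rho$. The maximum principle on complex lines gives
$$|\tilde F(z,w)|\le\|\tilde F\|\max(1,\|z\|/\rho)^d\max(1,\|w\|/\rho)^d.\tag{12}$$
Cauchy's estimate on a circle of radius $\rho/d$ then gives $\|\partial_x\|\le ed\|x\|/\rho$. Assumption C gives $\|\xi\|_{L^q}\le Lq\sqrt p$ for $q\ge2$. Hence $\|\partial_\xi\|_{L^q}\le b:=CK^2\sqrt n$ for $q\le2d$. Since $|t|b\to0$, the defining series yield
$$\Psi=\tfrac t2\mathbb E\partial_\xi^2+O(|t|^2b^3),\qquad\|D_1-\partial_{\xi_1}\|_{L^2}=O(|t|b^2).$$
The exponent in (11) is therefore $\Gamma+\mathcal R$, where the two operators commute, $\|\mathcal R\|=O(K^6n^{-1/2})$, and
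$$\Gamma=\tfrac t2\mathbb E(\partial_\xi^z)^2+\tfrac{\bar t}2\mathbb E(\partial_\xi^w)^2+\tfrac1n\mathbb E\partial_\xi^z\partial_\xi^w.$$

Let $Z,Z'$ be jointly Gaussian, each with law $\mathcal N(0,\Sigma)$, and with cross-covariance $k\Sigma$. Because $k|t|=1/n$,
$$[e^\Gamma\tilde F](0,0)=\mathbb E\tilde F\big(\sqrt t\,Z,\ \overline{\sqrt t}\,Z'\big).$$
Apply this to $\tilde F=e^{\mathcal R}F$, whose norm is at most $2\|f\|_\rho^2$. By (12) and Cauchy–Schwarz, the right side of (11) is at most
$$4\|f\|_\rho^2\Big\{1+\mathbb E\big(\|Z\|/(\rho\sqrt{kn})\big)^{2d}\Big\}\le8\|f\|_\rho^2.$$
The last step uses (9) and $\rho^2k>\kappa$. ∎

### A.5. Completion of the proof

*Lower bounds.* Take $\nu=\sigma/(2\sqrt N)$ in (4). Since $\mathrm{Bias}_n\le\mathrm{Risk}_n$, we get $\mathrm{Risk}_n\ge cN^{-\gamma(k)/2}$. The ordinary Gaussian location model also gives $\mathrm{Risk}_n\ge cn^{-1/2}$. Letting $\eta\downarrow0$ proves (iii) and the lower bound in (i), because $\gamma=1/(1+h^*)$.

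For (ii), suppose that $\mathrm{Risk}_n\le C_0n^{-1/2}$. With $c$ as in (4), choose $\nu$ so that $\nu^{1-\gamma(k)}=c/(2C_0\sqrt H)$. This value is admissible because $h>h^*(\kappa)>h^*(k)$. Then
$$\mathrm{Bias}_n\ge c\nu^{\gamma(k)}/2\ge c'H^{-1/(2h^*(k))}.$$
Letting $\eta\downarrow0$ excludes every $\beta>h/(2h^*(\kappa))$.

*Upper bounds.* Take $k,\rho,\rho_1$ as in A.4, and write $\gamma=\gamma(k)$. Fix $0<\varepsilon<\min(1,h/4)$. Use Lemma 3 with $\ell=\lceil n^{1+\varepsilon}\rceil$, $\delta=n^{-\varepsilon/5}$ and a large $A$. Put $B=\lfloor n^{h-2\varepsilon}\rfloor$. Then (3) makes $O(K^3B\ell)\le N$ calls.

Expand
$$s^T\{\psi(\mu+z)-\theta_0\}=\sum_{j\ge1}T_j(z,\dots,z).$$
On a Hilbert space, a symmetric multilinear form has the same norm as its restriction to the diagonal (Banach, 1938). Cauchy's estimate therefore gives $\|T_j\|\le L$. Let $f$ be the sum over $j\le K$, so that $\|f\|_\rho\le L/(1-\rho)$. Let $Q$ be the polynomial that Lemma 4 associates with $f$.

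*The leading term.* The variable $Q(0)$ is centred, and
$$v_n:=n\operatorname{Var}Q(0)=\sum_{j=1}^Kv_{nj},\qquad v_{nj}=n\binom nj^{-1}\mathbb ET_j(\xi_1,\dots,\xi_j)^2.\tag{13}$$
Let $\zeta=(Z_1+iZ_2)/\sqrt{2n}$, with $Z_1,Z_2$ independent $\mathcal N(0,\Sigma)$. Wick's formula gives
$$\mathbb E|T_j(\zeta,\dots,\zeta)|^2=j!\,n^{-j}\,\mathbb ET_j(\xi_1,\dots,\xi_j)^2.$$
The variable $T_j(\zeta,\dots,\zeta)$ is centred. The Gaussian Poincaré inequality and the analogue of (9) for $\zeta$ yield
$$v_{nj}\le Cj^2\,\mathbb E\|\zeta\|^{2j-2}\le Cj^2\big(\sqrt{\kappa_n}+C\sqrt{K/n}\big)^{2j-2}.\tag{14}$$
Hence $v_n=O(1)$.

*One run of $V$.* Apply Lemma 4 to $(z^Tz)^{2K}$ and take expectations. For $m\in[kn,n]$, this gives
$$\mathbb E\|\bar\xi_m\|^{4K}\le C\rho^{4K}.\tag{15}$$
In particular, $\Pr(\|\bar\xi_m\|>\rho_1)$ is negligible.

Put $\bar f(y)=\mathbb E\,s^T\{V(\mu+y)-\theta_0\}$. For $\|y\|\le\rho_1$, Lemma 3 gives $|\bar f(y)-f(y)|\le Cn^{-A}$. For other $y$, this difference is at most $(n+LK)(\|y\|/\rho_1)^K$. By (15),
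$$\|(\bar f-f)(\bar\xi_m)\|_{L^2}\le Cn^{-A}.\tag{16}$$

The first two derivatives of $f$ at $y$ are bounded by $LK^3\max(1,\|y\|)^K$. The vector $y=\bar\xi_m-\xi_1/m$ is independent of $\xi_1$, and it satisfies (15) by Jensen's inequality. Efron–Stein, Taylor's theorem and Cauchy–Schwarz give
$$\operatorname{Var}f(\bar\xi_m)\le m\,\mathbb E\{f(y+\xi_1/m)-f(y)\}^2\le CK^6\Big\{\frac{\|\Sigma\|}m+\frac{(\mathbb E\|\xi\|^8)^{1/2}}{m^3}\Big\}\le\frac{CK^6}n.$$
Together with (16) and the covariance bound of Lemma 3, this yields
$$\operatorname{Var}\{s^TV(\mu+\bar\xi_m)\}\le CK^6/n.\tag{17}$$

*Combining the runs.* By Lemma 1(b),
$$(1-\Phi)\,s^T(\hat\theta-\theta_0)=Q(0)+E_1+E_2+E_3,\tag{18}$$
where
$$E_1=\sum_ja_jQ(u_j)-Q(0),\qquad E_2=\sum_ja_jU_{m_j}(\bar f-f).$$
The last term $E_3$ is the Monte Carlo error. Given the data, it is a sum of independent centred variables.

Write $Q(u)=\sum_lQ_lu^l$. Parseval's identity and Lemma 4 give $\sum_l\mathbb EQ_l^2\le C$. With $r_l$ as in Lemma 1, we have $E_1=-\sum_lr_lQ_l$, so
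$$\|E_1\|_{L^2}\le C\sqrt\Phi\le CK\nu^\gamma.$$
Below, $1/\nu$ is of the order of a positive power of $n$. Thus $\Phi\to0$, and $\sum_j|a_j|$ is bounded by a power of $n$. By (16), a large enough $A$ gives $\|E_2\|_{L^2}\le\nu^\gamma$. Finally, (17) and $\sum_ja_j^2\le\Phi/\nu^2$ give
$$\|E_3\|_{L^2}\le CK^4n^\varepsilon\nu^{\gamma-1}N^{-1/2}.$$

For (i), choose $\nu=N^{-1/2}$. Then
$$\mathrm{Risk}_n\le Cn^{-1/2}+CK^4n^\varepsilon N^{-\gamma(k)/2}.$$
Since $\varepsilon$ and $k-\kappa$ are arbitrarily small, (i) follows.

For (ii), choose $\nu$ so that $\nu^{\gamma-1}=n^{h/2-2\varepsilon}$. Then $\|E_3\|_{L^2}=o(n^{-1/2})$, and
$$\|E_1+E_2\|_{L^2}\le CKn^{-(h/2-2\varepsilon)/h^*(k)}.$$
For small $\varepsilon$ and $k-\kappa$, this is both $o(n^{-1/2})$ and $O(n^{-\beta})$. As $Q(0)$ and $E_3$ are centred, (ii) follows. ∎

## Appendix B. Proof of Proposition 1

The upper bounds in A.5 also hold when $\kappa=0$. With the tuning for (ii), equation (18) gives
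$$\sqrt n\,s^T(\hat\theta-\theta_0)=\sqrt n\,Q(0)+o_{L^2}(1).$$
Since $v_{n1}=s^T\Omega s$, the claims about $v_n$ follow from (14). That bound also shows that the terms of $\sqrt n\,Q(0)$ of order above $d$ have uniformly small variance when $d$ is large. It therefore suffices to treat the sum of the first $d$ terms, for fixed $d$.

This sum is the martingale $n^{-1/2}\sum_i\lambda_i^T\xi_i$, where
$$\lambda_i=\sum_{j\le d}n\binom nj^{-1}\sum_{i_1<\dots<i_{j-1}<i}T_j(\xi_{i_1},\dots,\xi_{i_{j-1}},\cdot).$$
For $l<i$, write $\lambda_i=\lambda_{il}+n^{-1}\Lambda_{il}\xi_l$, where the vector $\lambda_{il}$ and the matrix $\Lambda_{il}$ do not involve $\xi_l$.

We claim that $\lambda_i$, $\lambda_{il}$ and $\Lambda_{il}$ are bounded in every $L^q$. Each is a combination, with bounded coefficients, of contractions of the $T_j$ with tensors
$$n^{-r}\sum_{i_1,\dots,i_r\in I\text{ distinct}}\xi_{i_1}\otimes\dots\otimes\xi_{i_r},\qquad r<d,\quad I\subset\{1,\dots,n\}.$$
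By inclusion–exclusion, such a tensor is a fixed combination of permuted tensor products of the sums $n^{-b}\sum_{l\in I}\xi_l^{\otimes b}$. A factor with $b=1$ is a vector bounded in $L^q$, by Rosenthal's inequality applied coordinatewise. A factor with $b\ge2$ contributes at most $n^{-b}\sum_l\|\xi_l\|^b$, which is $O(n^{1-b/2})$ in $L^q$. Hölder's inequality and $\|T_j\|\le L$ prove the claim.

It follows that
$$\lambda_i^T\Sigma\lambda_i-\lambda_{il}^T\Sigma\lambda_{il}=\frac2n\lambda_{il}^T\Sigma\Lambda_{il}\xi_l+\frac1{n^2}\xi_l^T\Lambda_{il}^T\Sigma\Lambda_{il}\xi_l$$
is $O(1/n)$ in $L^2$. By Efron–Stein, $\operatorname{Var}(\lambda_i^T\Sigma\lambda_i)=O(1/n)$. The conditional variance $n^{-1}\sum_i\lambda_i^T\Sigma\lambda_i$ thus differs from its mean by $o_p(1)$. Assumption C gives $\mathbb E(\lambda_i^T\xi_i)^4=O(1)$, so Lyapunov's condition holds. The martingale central limit theorem applies along every subsequence on which the variance converges. This proves the result. ∎

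## Appendix C. Proof of Theorem 2

(i) Split the data into $M=\lfloor n/\ell\rfloor\sim\log^3n$ blocks of size $\ell$. Apply Lemma 3 with $x=\mu$, $\delta=n^{-\varepsilon/5}$ and $A\ge1$. Each copy of $x^*$ is the initial estimator computed on an unused block. This takes $O(\log^2n)=o(M)$ blocks and batches.

In the outermost use of (7), replace $x^*$ by the average over all $M-o(M)$ remaining blocks. Replace $\pi^*(\vartheta)$ by the average over the $HM-o(M)$ batches left in the budget. These averages still satisfy (5), so the bias bound of Lemma 3 holds.

In (8), $\sqrt n\,s^T\mathcal E$ has variance $O(\delta\log^3n)=o(1)$. Given $\vartheta$, the leading term is a difference of two independent averages of independent variables. Lyapunov's theorem applies by (5). The resulting variance is
$$s^TJ^{-1}\{\Sigma(\theta_0)+H^{-1}\Sigma(\vartheta)\}J^{-T}s+o(1).$$
Both $\|J-J_0\|$ and $\|\Sigma(\vartheta)-\Sigma(\theta_0)\|$ are $O(\delta)$. The variance is therefore $(1+1/H)s^T\Omega s+o(1)$.

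(ii) Take $\eta=1/2$ and $\nu=\sigma/(2\sqrt N)$ in Lemma 2, so that $k=\kappa_n/4$. Since $\arctan x\ge\pi x/4$ on $[0,1]$, we have $1-\gamma(k)\ge\sqrt{\kappa_n}/2$. Hence
$$\mathrm{Risk}_n\ge cN^{-\gamma(k)/2}\ge c(nH)^{-1/2}n^{\sqrt{\kappa_n}/4}.$$
The two models in Lemma 2 satisfy Assumption D. ∎

## Appendix D. Proof of Proposition 2

The Gaussian convolution $\bar G(a)=\mathbb EG(a+U)$ extends to an entire function, with
$$|\bar G(a)|\le\exp\{(\operatorname{Im}a)^2/(2\tau^2)\}.$$
On the real line, its derivative is continuous, bounded and strictly positive. Put $\pi_0(\theta)=\mathbb E\,x\bar G(x^T\theta)$.

The Jacobian $\mathbb E\,xx^T\bar G'(x^T\theta)$ is bounded above. By Cauchy–Schwarz and the tail condition, there is a constant $M$ such that
$$\mathbb E(s^Tx)^2\mathbf 1_{\{|x^T\theta|>M\}}\le c_0/2$$
for all $s$ and all $\theta\in\Theta$. The Jacobian is therefore at least $(c_0/2)\min_{|a|\le M}\bar G'(a)$ times the identity. This gives Assumption A.

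If $\|\operatorname{Im}\theta\|<\tau\sqrt{c_0}$, then $\pi_0$ is holomorphic, and
$$\|\pi_0(\theta)\|^2\le\|\mathbb Exx^T\|\ \mathbb E\exp\{(x^T\operatorname{Im}\theta)^2/\tau^2\}\le C.$$
Cauchy's estimates bound its second derivative on a complex ball of fixed radius about $\theta_0$. Hence there are constants $r_1\le1$ and $r>0$ such that, whenever $\|z-\pi_0(\theta_0)\|<r$, the map
$$\theta\mapsto\theta-D\pi_0(\theta_0)^{-1}\{\pi_0(\theta)-z\}$$
is a contraction of the complex ball $\|\theta-\theta_0\|\le r_1$ into itself. Its fixed point is holomorphic in $z$, and is real for real $z$. This gives Assumption B for $\pi=\pi_0/r$.

Finally, $|s^Tg(W)|\le|s^Tx|/r$, which gives Assumption C. ∎

## References

Ahlfors, L. V. (1973). *Conformal Invariants*. McGraw-Hill.

Banach, S. (1938). Über homogene Polynome in $(L^2)$. *Studia Mathematica* 7.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

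Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association* 89.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics* 19. arXiv:1605.09601.

Gerber, P. R. and Polyanskiy, Y. (2022). Likelihood-free hypothesis testing. arXiv:2211.01126.

Gouriéroux, C., Monfort, A. and Renault, E. (1993). Indirect inference. *Journal of Applied Econometrics* 8.

Guerrier, S., Karemera, M., Orso, S. and Victoria-Feser, M.-P. (2020). Asymptotically optimal bias reduction for parametric models. arXiv:2002.08757.

Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Annals of Statistics* 50.

Koltchinskii, V. (2025). Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 61.

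Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Kuk, A. Y. C. (1995). Asymptotically unbiased estimation in generalized linear models with random effects. *Journal of the Royal Statistical Society B* 57.

McFadden, D. (1989). A method of simulated moments for estimation of discrete response models without numerical integration. *Econometrica* 57.

Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* 57.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Conference on Learning Theory*.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. *Journal of the American Statistical Association* 66.

Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proceedings of the National Academy of Sciences* 116.

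Zhang, Y., Ma, Y., Orso, S., Karemera, M., Victoria-Feser, M.-P. and Guerrier, S. (2022). Just identified indirect inference estimator: accurate inference through bias correction. arXiv:2204.07907.

Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. Preprint.
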